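\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\textbf{Transformed Gaussian and Student copulas\\ in every dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Yang and Zhu obtained bivariate copulas with a singular component by applying different increasing functions, the generators, to the ordered arguments of a base copula and distorting the result. We determine when this construction gives a copula in every dimension. The bases covered include the equicorrelated Gaussian and Student $t$ copulas with correlation in $(0,1)$. The generators are continuous and nondegenerate, meaning that their supremum is below one on $[0,1)$. The construction works if and only if the distortion is a probability generating function and certain explicit sequences are completely monotone. For a single generator we obtain a counterpart of Kimberling's theorem for all factor copulas with a completeness property. The Gaussian base admits explicit nondegenerate generators under which every pattern of ties has positive probability. The Student base admits none: its ties can occur only at the smallest coordinate. The obstruction comes from the complex zeros of the normal distribution function.
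\\
\textbf{\textit{Keywords:}} Transformed copula; Factor copula; Singular component; Complete monotonicity.
\end{abstract}

\section{Introduction}

By Sklar's theorem, the law of a random vector with continuous margins splits into those margins and a copula; see \citet{Nelsen}. Large credit portfolios are usually modelled by factor copulas, under which the names are independent given a common factor. One formula then serves for portfolios of every size. The equicorrelated Gaussian and Student $t$ copulas are the standard examples.

Both copulas have densities, so they give probability zero to simultaneous defaults. \citet{XYZ} introduced a way to add mass on the diagonal to a bivariate base copula $C$ while keeping a closed form. They gave sufficient conditions for
$$C_{\phi,\psi}(u,v)=\phi^{[-1]}\big(C(\phi(u\wedge v),\psi(u\vee v))\big)$$
to be a copula, called a transformed (TF) copula. Their family extends constructions of \citet{DQS}, \citet{MSS} and \citet{XLY}. For a portfolio of $d$ names, the construction reads
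\begin{equation}\label{TF}
C^{\psi}(u_1,\dots,u_d)=\phi^{[-1]}\big(C(\psi_1(u_{(1)}),\dots,\psi_d(u_{(d)}))\big),\qquad \psi_1=\phi,
\end{equation}
where $u_{(1)}\le\dots\le u_{(d)}$. We call the sequence of generators $(\psi_k)$ \emph{admissible} if \eqref{TF} is a copula for every $d$.

Two fundamental results on admissibility concern the product base. When all generators equal $\phi$, \citet{Kimberling} showed that complete monotonicity of $x\mapsto\phi^{[-1]}(e^{-x})$ is necessary and sufficient; \citet{MN} settled each fixed dimension. When $\phi$ is the identity, the admissible sequences correspond to additive subordinators. This is due to \citet{MS} for power generators and to \citet{MSS} and \citet{Sloot} in general; see the survey of \citet{Mai}. For an arbitrary base and a single generator, \citet{Morillas} proved that absolute monotonicity of $\phi^{-1}$ is sufficient, and \citet{HHMS} study sampling and extremes for such distortions. The condition is necessary if all distribution functions are to be preserved \citep{Ressel}. Kimberling's theorem shows that it need not be necessary for a fixed base. We know of no earlier characterization for the Gaussian or Student base, even with a single generator.

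In this paper we solve the problem for these bases, with correlation $0<\rho<1$, under one restriction on the generators. We call $(\psi_k)$ \emph{nondegenerate} if $\sup_k\psi_k(u)<1$ for every $u<1$. No concavity or differentiability is assumed. The results are as follows.

(1). A counterpart of Kimberling's theorem. For a factor copula with a completeness property, a single generator $\phi$ is admissible if and only if $\phi^{[-1]}$ is a probability generating function (Theorem \ref{thm:dist}). This covers the usual additive one-factor models.

(2). Characterization. For two classes of bases, which contain the Gaussian, Student, survival Clayton and survival Gumbel copulas, we find all admissible nondegenerate sequences (Theorem \ref{thm:main}). Each resulting copula has a stochastic representation by random maxima and Poisson shocks.

(3). Simultaneous defaults under the Gaussian base. Let $\Phi_{\rho,d}$ be the equicorrelated standard normal distribution function. For every $\gamma>0$ and every $d$,
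\begin{equation}\label{gaussex}
\Phi_{\rho,d}\bigg(\Big(x_{(k)}+\frac{\sqrt{1-\rho}}{2}\,\log\frac{(1+\gamma)k}{k+\gamma}\Big)_{k=1}^{d}\bigg)
\end{equation}
is a distribution function with standard normal margins. It gives positive probability to every pattern of ties (Theorem \ref{thm:ell}).

(4). Rigidity of the Student base. Every admissible nondegenerate sequence has $\psi_2=\psi_3=\cdots$ (Theorem \ref{thm:ell}). If \eqref{TF} is the survival copula of identically distributed default times, two names can then default together only when all surviving names do.

Section 2 introduces the base copulas and the stochastic representation. Section 3 treats a single generator, and Section 4 proves the characterization. Section 5 compares the singular components under the Gaussian and Student bases. Section 6 concludes, and the Appendix verifies completeness in the examples.

\section{The family of TF copulas in every dimension}

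We first fix notation and describe the base copulas. We then give a sufficient condition for admissibility, which will turn out to be necessary.

\subsection{Preliminaries}

Write $\nabla\delta_k=\delta_k-\delta_{k+1}$. A sequence $(\delta_k)_{k\ge1}$ is \emph{completely monotone} if $\nabla^j\delta_k\ge0$ for all $j\ge0$ and $k\ge1$. By Hausdorff's theorem, this holds exactly when $\delta_k=\int_{[0,1]}w^{k-1}m(dw)$ for a finite measure $m$, which is unique.

By a \emph{pgf} we mean a function $h(s)=\sum_{n\ge1}p_ns^n$ with $p_n\ge0$ and $\sum p_n=1$. By Bernstein's theorem, a continuous function on $[0,1]$ with $h(0)=0$ and $h(1)=1$ is a pgf exactly when it is \emph{absolutely monotone} on $(0,1)$, that is, when all its derivatives exist and are nonnegative. See \citet{Widder} for both theorems. We also use the following consequence of the Blaschke condition.

\medskip
\noindent(U) \emph{A bounded holomorphic function on a right half-plane that vanishes at all large integers is identically zero.}
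\medskip

A \emph{word} is a vector $\bu\in(0,1]^d$ with $d\ge0$, and $u^{[n]}$ denotes the word consisting of $n$ copies of $u$. Let $\cP$ be the set of real symmetric functions $F$ on words such that $F(\bu,1)=F(\bu)$ and all mixed differences of $F$ in $j\ge0$ distinct variables are nonnegative. It is a convex cone, closed under pointwise limits. For every word $\bw$,
\begin{equation}\label{cone}
F\in\cP\quad\Longrightarrow\quad F(\cdot,\bw)\in\cP\ \text{ and }\ F-F(\cdot,\bw)\in\cP,
\end{equation}
since $F-F(\cdot,\bw)$ is a telescoping sum of first differences.

\subsection{Some classes of base copulas}

Let $\Theta=(0,1)^q$ carry Lebesgue measure. Let $H_\theta(v)$ be continuous on $\Theta\times[0,1]$, with each $H_\theta$ an increasing homeomorphism of $[0,1]$ and $\int H_\theta(v)\,d\theta=v$. Throughout, a \emph{factor copula} is a family
$$C(v_1,\dots,v_d)=\int_\Theta\prod_{i=1}^dH_\theta(v_i)\,d\theta,\qquad d\ge1.$$
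Put $\Lambda_\theta=-\log H_\theta$. We call $C$ \emph{complete} on an interval $J\subset(0,1)$ if no nonzero compactly supported finite signed measure $\mu$ on $\Theta$ satisfies $\int\Lambda_\theta(v)\,\mu(d\theta)=0$ for all $v\in J$.

Order $\Theta$ lexicographically, and consider the condition
\begin{equation}\label{T}
\lim_{v\uparrow1}\Lambda_{\theta'}(v)/\Lambda_\theta(v)=0\qquad\text{whenever }\theta'<\theta .
\end{equation}
We use two classes of factor copulas satisfying \eqref{T}.
\begin{itemize}
\item \emph{Type I}: $q=1$, and $C$ is complete on every interval $(v,1)$. Moreover, for $0<v<v'<1$, $\Lambda_t(v)$ is nondecreasing in $t$, and both $\Lambda_t(v)$ and $\Lambda_t(v')/\Lambda_t(v)$ tend to $0$ as $t\downarrow0$.
\item \emph{Type II}: $q=2$, and $\Lambda_{(t,z)}(v)\to0$ as $z\downarrow0$, for all $t,v\in(0,1)$.
\end{itemize}
In the examples, $\Phi$ is the standard normal distribution function and $F_X$ is the distribution function of $X_i$. The completeness claims are proved in the Appendix.

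\begin{example}\label{ex:add}(Additive one-factor copulas)
Let $X_i=Q(\theta)+\varepsilon_i$, where $Q$ is continuous and strictly increasing on $(0,1)$. Let the $\varepsilon_i$ be independent, with a continuous, strictly increasing distribution function $F_\varepsilon$ on $\R$. Then $H_\theta(v)=F_\varepsilon(F_X^{-1}(v)-Q(\theta))$. If $-\log F_\varepsilon$ grows at most polynomially at $-\infty$, then $C$ is complete on $(0,1)$. This covers normal, logistic, Laplace and Student noise.
\end{example}

\begin{example}\label{ex:ell}(Gaussian and Student copulas)
Let $0<\rho<1$ and $X_i=R(\sqrt\rho\,Y+\sqrt{1-\rho}\,\varepsilon_i)$, where $R>0$ and the standard normal variables $Y,\varepsilon_1,\varepsilon_2,\dots$ are independent. If $Q$ is the quantile function of $R$, then
\begin{equation}\label{Hell}
H_{(t,z)}(v)=\Phi\left(\frac{F_X^{-1}(v)/Q(t)-\sqrt\rho\,\Phi^{-1}(z)}{\sqrt{1-\rho}}\right).
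\end{equation}
We allow two cases. If $R=1$, then $C$ is the Gaussian copula, and with the single factor $z$ it is of Type I. If $Q$ is continuous and strictly increasing, as for the Student $t$ copula, then $C$ is of Type II. The required limits of ratios hold because $\log\Phi(x')/\log\Phi(x)\to0$ when $x\to\infty$ and $x'-x$ stays above a positive constant.
\end{example}

\begin{example}\label{ex:surv}(Survival Archimedean copulas)
Let $Q>0$ be continuous and strictly decreasing on $(0,1)$ with $Q(0+)=\infty$, and let $\varphi$ be the inverse function of $x\mapsto\int_0^1e^{-xQ(t)}dt$. Then $H_t(v)=1-e^{-Q(t)\varphi(1-v)}$ defines the survival copula of an Archimedean copula. It is of Type I, the limits following from $-\log(1-e^{-x})\sim e^{-x}$. Gamma and positive stable laws for $Q(t)$ give the survival Clayton and Gumbel copulas.
\end{example}

\subsection{Definition and stochastic representation}

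The generators $\psi_k:[0,1]\to[0,1]$ are continuous and nondecreasing with $\psi_k(1)=1$, and $\psi_1=\phi$ is strictly increasing. We write $\bar\psi=\sup_k\psi_k$. We also write $h=\phi^{[-1]}$ for the function equal to $\phi^{-1}$ on $[\phi(0),1]$ and to $0$ on $[0,\phi(0)]$. Put
$$G_\theta(\bu)=\prod_{k=1}^dH_\theta(\psi_k(u_{(k)})),\qquad L=\int_\Theta G_\theta\,d\theta .$$
Then $C^\psi=h\circ L$. This function is continuous and satisfies the boundary conditions of a copula. If $(\psi_k)$ is admissible, then $h\circ L\in\cP$.

\begin{lem}\label{lem:df}
If $(\psi_k)$ is admissible, there is a random distribution function $K$ on $[0,1]$ with $h(L(\bu))=\E\prod_iK(u_i)$. Moreover $h(L(u^{[n]}))\ge u^n$, and every $\psi_k$ is positive on $(0,1]$. If $(\psi_k)$ is also nondegenerate, then $\phi(0)=0$.
\end{lem}
\begin{proof}
The copulas \eqref{TF} are symmetric and consistent, so de Finetti's theorem gives $K$. Since $\E K(u)=u$, Jensen's inequality gives the lower bound. Hence $L(u^{[n]})>\phi(0)\ge0$ for $u>0$, and so $\psi_n(u)>0$. In the nondegenerate case, $L(u^{[n]})\le\int H_\theta(\bar\psi(u))^nd\theta\to0$ for $u<1$, which forces $\phi(0)=0$.
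\end{proof}

Let $I$ be $(0,1]$, or $[a,1]$ with $a>0$. We say that \emph{(CM) holds on $I$} if all $\psi_k$ are positive on $I$ and
\begin{equation}\label{delta}
\delta_k^\theta(u,u')=\Lambda_\theta(\psi_k(u))-\Lambda_\theta(\psi_k(u')),\qquad k\ge1,
\end{equation}
is completely monotone for every $\theta\in\Theta$ and all $u<u'$ in $I$.

Suppose that (CM) holds on $I$. Taking $u'=1$ shows that $\psi_k\uparrow\bar\psi$ on $I$. Let $m^\theta_{u,u'}$ be the measure representing \eqref{delta}. It is additive over adjacent intervals, weakly continuous in $\theta$, and has total mass $\delta_1^\theta(u,u')$. Letting $k\to\infty$ gives
\begin{equation}\label{drift}
m^\theta_{u,u'}\{1\}=\Lambda_\theta(\bar\psi(u))-\Lambda_\theta(\bar\psi(u')),
\end{equation}
so $\bar\psi$ is continuous on $I$. For $\Re\kappa>0$ define
$$\Psi^\theta_{u,u'}(\kappa)=\int_{[0,1]}\frac{1-w^\kappa}{1-w}\,m^\theta_{u,u'}(dw),$$
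where the integrand equals $\kappa$ at $w=1$. Then $\Psi^\theta_{u,u'}(n)=\sum_{k\le n}\delta_k^\theta(u,u')$. With $u_{(d+1)}=1$, telescoping gives
\begin{equation}\label{GPsi}
G_\theta(\bu)=\exp\Big(-\sum_{k=1}^d\Psi^\theta_{u_{(k)},u_{(k+1)}}(k)\Big).
\end{equation}

For fixed $\theta$, the next lemma and the Poisson construction after it restate the theory of \citet{MSS} and \citet{Sloot}. We include the short proofs in the form needed here.

\begin{lem}\label{lem:prod}
Suppose that $\psi_1,\dots,\psi_d$ are positive on $[a,1]$ and that all mixed differences of $G_\theta$ on $[a,1]^d$ are nonnegative. Then $\nabla^j\delta_k^\theta(u,u')\ge0$ for $a\le u<u'\le1$ and $k+j\le d$. In particular, $\psi_1\le\dots\le\psi_d$ on $[a,1]$.
\end{lem}
\begin{proof}
Let $\gamma_n=\exp(-\sum_{k\le n}\delta_k^\theta(u,u'))$. Then $G_\theta(u^{[n]},u'^{[d-n]})=\gamma_nG_\theta(u'^{[d]})$, so $\nabla^j\gamma_n\ge0$ for $n+j\le d$. Hence $\gamma_{k-1}-\gamma_k=\gamma_{k-1}(1-e^{-\delta_k^\theta(u,u')})$ satisfies the asserted inequalities. Apply this to each interval of a partition of $[u,u']$ and add. As the mesh tends to zero, the sums converge to $\delta_k^\theta(u,u')$ by uniform continuity. For the last assertion take $j=1$ and $u'=1$.
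\end{proof}

Suppose now that $h(s)=\sum p_ns^n$ is a pgf and that (CM) holds on $(0,1]$. Let $m^\theta$ be the measure on $(0,1]\times[0,1]$ with $m^\theta((u,u']\times\cdot)=m^\theta_{u,u'}$. Let $\{(x_j,w_j)\}$ be a Poisson process on $(0,1]\times[0,1)$ with intensity $m^\theta(dx,dw)/(1-w)$, and put
$$K_\theta(u)=H_\theta(\bar\psi(u))\prod_{j:\,x_j>u}w_j .$$
Draw $N$ with law $(p_n)$, independent uniform factors $\theta^1,\dots,\theta^N$, and conditionally independent processes $K_{\theta^1},\dots,K_{\theta^N}$. Given these, let $U_1,U_2,\dots$ be independent with distribution function
\begin{equation}\label{rep}
K=K_{\theta^1}\cdots K_{\theta^N}.
\end{equation}

\begin{prop}\label{prop:suff}
Let $C$ be any factor copula. If $h$ is a pgf and (CM) holds on $(0,1]$, then $(\psi_k)$ is admissible and $C^\psi$ is the distribution function of $(U_1,\dots,U_d)$. Moreover:

\noindent(1). If $\psi_2=\psi_3$, then $\psi_k=\psi_2$ for all $k\ge2$, and $\mathbb P(U_1=U_2>U_3)=0$.

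\noindent(2). If $\psi_2\ne\psi_3$, then every ordering of $U_1,\dots,U_d$, with any pattern of ties, has positive probability.
\end{prop}
\begin{proof}
The Laplace functional of the Poisson process, together with \eqref{drift} and \eqref{GPsi}, gives $\E\prod_iK_\theta(u_i)=G_\theta(\bu)$. In particular $\E K_\theta(u)=H_\theta(\phi(u))$, so the nondecreasing right-continuous function $K_\theta$ is almost surely a distribution function. Averaging gives $\E\prod_iK(u_i)=\sum p_nL(\bu)^n=C^\psi(\bu)$.

Next, $\delta_2^\theta(u,1)-\delta_3^\theta(u,1)=\int w(1-w)\,m^\theta_{u,1}(dw)$. In case (1), every $m^\theta_{u,1}$ is therefore carried by $\{0,1\}$. Thus $\psi_k=\psi_2$ for $k\ge2$, and $K$ can have an atom only at the left end of its support.

In case (2), there is $u>0$ such that $m^\theta((u,1]\times(0,1))>0$ for all $\theta$. The first marginal of $m^\theta$ has no atoms. Hence, with positive probability, $K(u)>0$ and $K$ has at least $d$ atoms. Given such a $K$, every ordering with ties has positive probability.
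\end{proof}

\section{Distortions of factor copulas}

The formula \eqref{TF} prescribes only the integer moments of the de Finetti distribution function. In this section we extend it to real exponents and then remove the jumps. This determines $h$. Both lemmas will be used again in Section 4.

\begin{lem}\label{lem:interp}
Let $(\psi_k)$ be admissible and nondegenerate, and let (CM) hold on $[a,1]$, where $0<a<1$. Put $\omega(\theta)=\exp(-m^\theta_{a,1}\{0\})$. For all $v_1,\dots,v_l\in(\bar\psi(a),1)$, the function
\begin{equation}\label{lap}
(\alpha_1,\dots,\alpha_l)\mapsto h\Big(\int_\Theta e^{-\sum_i\alpha_i\Lambda_\theta(v_i)}\,\omega(\theta)\,d\theta\Big),\qquad\alpha_i\ge0,
\end{equation}
is the Laplace transform of a finite measure on $[0,\infty)^l$.
\end{lem}
\begin{proof}
(1). \emph{Real exponents.} Take $K$ from Lemma \ref{lem:df}, and fix $0=x_0<a=x_1<\dots<x_{r+1}=1$. Let $\kappa_0=1$, and let $\kappa_1,\dots,\kappa_r$ have positive real parts. Put $\eta=\min_{j\ge0}\Re\kappa_j$ and $|\kappa|=\max_{j\ge0}|\kappa_j|$. For $0<s\le1$ define
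$$A(s)=\E\prod_{j=0}^r\Big(\frac{K(x_j\vee s)}{K(x_{j+1}\vee s)}\Big)^{\kappa_j},\qquad B(s)=\int_\Theta e^{-X_\theta(s)}d\theta,$$
where
$$X_\theta(s)=\delta_1^\theta(s,a\vee s)+\sum_{j=1}^r\Psi^\theta_{x_j\vee s,\,x_{j+1}\vee s}(\kappa_j).$$
Set $A(0)=B(0)=0$. The product in $A(s)$ is taken to be zero when $K(s)=0$, and its modulus is at most $K(s)^\eta$. Since $\E K(s)=s$, the process $K$ has no fixed discontinuities. Hence $A$ is continuous on $[0,1]$.

For $w\in[0,1]$ we have $|1-w^{\kappa_j}|\le(4+2|\kappa|)(1-w)$ and $\Re(1-w^{\kappa_j})\ge\eta(1-w)$. Therefore
$$|X_\theta(s)-X_\theta(s')|\le(4+2|\kappa|)\,|\Lambda_\theta(\phi(s))-\Lambda_\theta(\phi(s'))|,\qquad\Re X_\theta(s)\ge\eta\Lambda_\theta(\phi(s)).$$
So $B$ is continuous, $|B|\le1$, and the total variation of $B$ is at most $(4+2|\kappa|)/\eta$. For $n\ge1$, the Riemann--Stieltjes integral
$$J_n(\kappa_1,\dots,\kappa_r)=\int_0^1A(s)\,d\big(B(s)^n\big)$$
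is thus a locally bounded limit of holomorphic functions. It is holomorphic, and $|J_n|\le n(4+2|\kappa|)/\eta$.

Suppose that $1\le\kappa_1\le\dots\le\kappa_r$ are integers. Consider the word containing $s$ once and each $x_j\vee s$, $j\ge1$, with multiplicity $\kappa_j-\kappa_{j-1}$. Lemma \ref{lem:df} applied to this word gives $A(s)=h(B(s))$. Hence
\begin{equation}\label{Jn}
J_n=\int_0^1h(b)\,d(b^n).
\end{equation}
The right side does not depend on $\kappa$. Apply (U) on $\Re\kappa_r>1$ to the difference of the two sides, divided by $\kappa_r$. This extends \eqref{Jn} to all $\kappa_r$ with positive real part. Repeat with $\kappa_{r-1},\dots,\kappa_1$ in turn.

For arbitrary real $\kappa_j>0$, the function $B$ increases from $0$ to $1$. So \eqref{Jn} and the Weierstrass theorem give $\int_0^1(A-h(B))\chi(B)\,dB=0$ for every continuous $\chi$. Since $B$ is strictly increasing on $[0,a]$, we have $A=h(B)$ there. At $s=a$ this reads
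\begin{equation}\label{real}
\E\prod_{j=1}^r\Big(\frac{K(x_j)}{K(x_{j+1})}\Big)^{\kappa_j}
=h\Big(\int_\Theta\exp\Big(-\sum_{j=1}^r\Psi^\theta_{x_j,x_{j+1}}(\kappa_j)\Big)d\theta\Big).
\end{equation}
By passing to the limit we may allow $\kappa_j=0$. The expectation is then restricted to $\{K(a)>0\}$, and $\Psi^\theta_{u,u'}(0)$ means $m^\theta_{u,u'}\{0\}$.

(2). \emph{Removal of the jumps.} Choose $u_i\in(a,1)$ with $\bar\psi(u_i)=v_i$, and use partitions containing all the $u_i$. Let $\xi_j$ be independent Bernoulli variables with mean $p$. In \eqref{real} take
$$\kappa_j=n_j\xi_j/p,\qquad n_j=\sum_{i:\,u_i\le x_j}\alpha_i .$$
The $\kappa_j$ are linear in $\alpha$ with nonnegative coefficients. So the left side of \eqref{real} is a Laplace transform in $\alpha$, and remains one after averaging over $\xi$.

Fix $\theta$. The sum on the right side of \eqref{real} has mean
$$(1-p)\,m^\theta_{a,1}\{0\}+p\sum_j\Psi^\theta_{x_j,x_{j+1}}(n_j/p),$$
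which by additivity does not depend on the partition. For fixed $p$ and $\alpha$, its variance is at most a constant times $\sum_j\delta_1^\theta(x_j,x_{j+1})^2$, and this tends to zero with the mesh. As $p\downarrow0$, we have $p\Psi^\theta_{u,u'}(n/p)\to n\,m^\theta_{u,u'}\{1\}$. By \eqref{drift}, the mean then tends to $m^\theta_{a,1}\{0\}+\sum_i\alpha_i\Lambda_\theta(v_i)$.

Let first the mesh and then $p$ tend to zero. By bounded convergence, the averaged right side of \eqref{real} converges to \eqref{lap}. Both successive limits are continuous in $\alpha$, so the continuity theorem for Laplace transforms proves the lemma.
\end{proof}

The next lemma is in the spirit of the theorems of \citet{Rudin} and \citet{Herz} on functions that preserve all positive definite functions. Here completeness lets one fixed base play the role of the whole class.

\begin{lem}\label{lem:am}
Let $C$ be complete on $J$, and let $0<\omega\le1$ be measurable. If \eqref{lap} is the Laplace transform of a finite measure for all $l$ and all $v_i\in J$, then $h$ is absolutely monotone on $(0,\int\omega)$.
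\end{lem}
\begin{proof}
Fix $v_0\in J$. The map $\alpha\mapsto\int e^{-\alpha\Lambda_\theta(v_0)}\omega\,d\theta$ is an analytic bijection from $(0,\infty)$ onto $(0,\int\omega)$ with negative derivative. Its composition with $h$ is analytic, so $h$ is analytic on $(0,\int\omega)$. Fix $c$ in this interval. Choose $\alpha_0>0$ so that $\mu(d\theta)=e^{-\alpha_0\Lambda_\theta(v_0)}\omega\,d\theta$ has mass $c$. Extend $h$ holomorphically to a disc $D$ of radius $\epsilon$ about $c$.

Let $\pi$ be the measure in the hypothesis for $v_0,v_1,\dots,v_l$, and let $b(\theta)=\sum_{j=1}^l\beta_j\Lambda_\theta(v_j)$ with real $\beta_j$. We claim that
\begin{equation}\label{four}
h\Big(\int e^{ib}d\mu\Big)=\int e^{-\alpha_0y_0+i\sum_j\beta_jy_j}\,\pi(dy)\qquad\text{if }\int\min(2,|b|)\,d\mu<\epsilon .
\end{equation}
Indeed, for small $\eta>0$, the inner integral of \eqref{lap} stays in $D$ along the path
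$$\alpha=(\alpha_0,\ \eta-is\beta_1,\ \dots,\ \eta-is\beta_l),\qquad0\le s\le1 .$$
The Laplace identity continues analytically along this path. Letting $\eta\downarrow0$ at $s=1$ gives \eqref{four}.

By \eqref{four}, the matrix $\big[h(\int e^{i(b_j-b_k)}d\mu)\big]_{j,k}$ is positive semidefinite whenever the $b_j$ lie in the real span of $\{\Lambda_\cdot(v):v\in J\}$ and their differences satisfy the condition in \eqref{four}. By completeness and the Hahn--Banach theorem, this span is dense in the continuous functions on each compact subset of $\Theta$. It is therefore dense for convergence in $\mu$-measure. So the matrix is positive semidefinite for all measurable $b_j$ with sufficiently small supremum norm.

Take disjoint sets $E_1,\dots,E_r$, each of $\mu$-measure $p$, and functions $b=\sum_j\beta_j1_{E_j}$. We find that
$$\Gamma(\beta)=h\Big(c+p\sum_{j=1}^r(e^{i\beta_j}-1)\Big)$$
is positive definite near the origin. Test this at the points $\eta e$, $e\in\{0,1\}^r$, with coefficients $(-1)^{\sum e_j}$. Dividing by $\eta^{2r}$ and letting $\eta\downarrow0$ gives
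$$0\le(-1)^r\partial_1^2\cdots\partial_r^2\,\Gamma(0)=\Big(p\frac{d}{dc}+p^2\frac{d^2}{dc^2}\Big)^rh(c).$$
Divide by $p^r$ and let $p\downarrow0$ to obtain $h^{(r)}(c)\ge0$.
\end{proof}

\begin{thm}\label{thm:dist}
Let $C$ be a factor copula that is complete on $(0,1)$. Then
$$\phi^{[-1]}\big(C(\phi(u_1),\dots,\phi(u_d))\big)$$
is a copula for every $d$ if and only if $\phi^{[-1]}$ is a pgf.
\end{thm}
\begin{proof}
The constant sequence $\psi_k=\phi$ is nondegenerate and satisfies (CM) on $(0,1]$, with every $m^\theta_{u,u'}$ carried by $\{1\}$. Sufficiency follows from Proposition \ref{prop:suff}. Conversely, admissibility gives $\phi(0)=0$. Lemma \ref{lem:interp} applies with $\omega=1$ and arbitrarily small $a$, hence for all $v_i\in(0,1)$. By Lemma \ref{lem:am}, $h$ is absolutely monotone on $(0,1)$.
\end{proof}

\begin{rem}
For the bases of Example \ref{ex:add}, a positive power $C^\alpha$ is thus a distribution function in every dimension only when $\alpha$ is an integer. By contrast, every positive power of a bivariate TP$_2$ copula is a distribution function \citep[see][]{DFS}. The completeness assumption cannot be dropped. Gumbel noise in Example \ref{ex:add} violates the growth condition and produces Archimedean copulas. These include the Clayton copula, all of whose positive powers are distribution functions in every dimension.
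\end{rem}

\section{Characterization of the TF copulas}

We now allow different generators. Condition (CM) concerns each value of the factor separately, whereas $C^\psi$ involves only a distorted average. We isolate one value of the factor by appending many arguments close to $1$.

In the next two lemmas, $C$ is of Type I or II and $(\psi_k)$ is admissible and nondegenerate.

\begin{lem}\label{lem:cut}
For each $\theta_0\in\Theta$ there are words $\bw_y=y^{[n(y)]}$ with the following properties as $y\uparrow1$:

\noindent(1). $G_\theta(\bu,\bw_y)/G_\theta(\bw_y)\to G_\theta(\bu)$ for every $\theta$ and every word $\bu$.

\noindent(2). $G_\theta(\bw_y)\to1$ for $\theta<\theta_0$, and $G_\theta(\bw_y)\to0$ for $\theta>\theta_0$.
\end{lem}
\begin{proof}
Let $n=n(y)$ be the least integer with $\sum_{k\le n}\Lambda_{\theta_0}(\psi_k(y))\ge1$. It is finite by nondegeneracy. We first show that, for each fixed $d$,
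\begin{equation}\label{unif}
\min_{k\le n(y)+d}\psi_k(y)\to1 .
\end{equation}
Otherwise there are $v\in(0,1)$ and a sequence $y\uparrow1$ along which there is a first index $k\le n+d$ with $\psi_k(y)<v$. Then $\sum_{j<k}\Lambda_{\theta_0}(\psi_j(y))\le1+d\Lambda_{\theta_0}(v)$. For $\theta<\theta_0$, the ratio $\Lambda_\theta/\Lambda_{\theta_0}$ is bounded on $[v,1)$ by \eqref{T}. Hence $G_\theta(y^{[k-1]})\ge c(\theta)>0$ along the sequence, and
$$L(y^{[k-1]})-L(y^{[k]})\ge\int_{\theta<\theta_0}c(\theta)(1-H_\theta(v))\,d\theta>0 .$$
But a copula satisfies $0\le C^\psi(y^{[k-1]})-C^\psi(y^{[k]})\le1-y$. Since $L=\phi\circ C^\psi$ and $\phi$ is uniformly continuous, this is a contradiction.

Delete the entries of $\bu$ equal to $1$, and let $d$ entries remain. For $y$ above all of them,
\begin{equation}\label{append}
G_\theta(\bu,\bw_y)=G_\theta(\bu)\exp\Big(-\sum_{k=d+1}^{d+n}\Lambda_\theta(\psi_k(y))\Big).
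\end{equation}
The sum differs from $-\log G_\theta(\bw_y)$ by at most $2d$ terms, each tending to zero by \eqref{unif}. This proves (1). Also $-\log G_{\theta_0}(\bw_y)\to1$, so (2) follows from \eqref{T} and \eqref{unif}.
\end{proof}

We call $\bw_y$ the \emph{cut-off at $\theta_0$}. Write $\theta_1$ for the first coordinate of $\theta$, and put
$$L_t=\int_{\theta_1<t}G_\theta\,d\theta,\qquad\bar G_t=\frac{\partial L_t}{\partial t},\qquad0<t<1 .$$
Thus $\bar G_t=G_t$ in Type I and $\bar G_t=\int_0^1G_{(t,z)}dz$ in Type II. It is positive and continuous. Let $\cH$ be the set of left-continuous functions $g:(0,1)\to[0,\infty)$ such that $g\circ L_t\in\cP$ for every $t\in(0,1)$.

\begin{lem}\label{lem:der}
We have $h\in\cH$. Every $g\in\cH$ is locally Lipschitz and has a left-continuous left derivative $\dot g\ge0$, which satisfies
\begin{equation}\label{key}
G_\theta\cdot(\dot g\circ L_\tau)\in\cP\qquad\text{for all }\theta\in\Theta\text{ and }0<\tau\le\theta_1 .
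\end{equation}
\end{lem}
\begin{proof}
(1). \emph{Differences.} For a cut-off at a point with first coordinate $\tau<t$, dominated convergence shows that $L(\bu,\bw_y)$ and $L_t(\bu,\bw_y)$ both tend to $L_\tau(\bu)$. Since $h$ is continuous, \eqref{cone} gives $h\in\cH$.

When proving membership in $\cP$, we may also pass this limit through any left-continuous function with countably many discontinuities. Indeed, each inequality defining $\cP$ involves finitely many words. As $L_\tau(\bu)$ is strictly increasing in $\tau$, the limit is valid for these words outside a countable set of $\tau$. The inequality extends to the remaining $\tau$ by left continuity.

Let $g\in\cH$. On one-letter words, $u\mapsto L_t(u)$ is an increasing homeomorphism from $(0,1]$ onto $(0,t]$. So $g$ is nondecreasing. Applying \eqref{cone} and the cut-off to $g\circ L_t$ yields
\begin{equation}\label{diff}
g\circ L_t-g\circ L_\tau\in\cP,\qquad0<\tau<t<1 .
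\end{equation}

(2). \emph{Regularity.} By \eqref{diff}, $g(L_t(u))-g(L_\tau(u))$ is nonnegative and nondecreasing in $u$. Comparing with $u=1$ gives
$$|g(L_t(u))-g(L_\tau(u))|\le|g(t)-g(\tau)|\qquad\text{for all }t,\tau\in(0,1).$$
Choose $t$ at which $g$ is differentiable; almost every $t$ will do. All Dini derivatives of $g$ at $L_t(u)$ lie between $0$ and $g'(t)/\bar G_t(u)$. Hence $g$ is locally Lipschitz on $(0,t)$.

Let $D_-g$ be the lower left Dini derivative. Dividing \eqref{diff} by $t-\tau$ and taking the lower limit shows that $D_-g(L_t(u))\,\bar G_t(u)$ is nondecreasing in $u$. On $(0,t)$, therefore, $D_-g$ is a monotone function divided by a positive continuous one. Since $g$ is an indefinite integral of $D_-g$, its left derivative $\dot g$ exists, is left-continuous, and has countably many discontinuities. We may take $t$ arbitrarily close to $1$. It now follows from \eqref{diff} that
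\begin{equation}\label{first}
\bar G_t\cdot(\dot g\circ L_t)\in\cP\qquad\text{for every }t\in(0,1).
\end{equation}

(3). \emph{The second factor.} In Type I, \eqref{first} is \eqref{key} with $\tau=\theta_1$. In Type II, apply the cut-off at $(t,z)$ to \eqref{first}. By \eqref{append}, $L_t(\bu,\bw_y)$ tends to $L_t(\bu)$ from below. Left continuity of $\dot g$ gives
$$F_z:=(\dot g\circ L_t)\int_0^zG_{(t,\zeta)}\,d\zeta\in\cP .$$
Apply the second part of \eqref{cone} to $F_z$, with the cut-off at $(t,z')$ for $z'<z$. In the same way we get $F_z-F_{z'}\in\cP$. Divide by $z-z'$ and let $z'\uparrow z$. This proves \eqref{key} with $\tau=\theta_1$.

(4). \emph{Smaller $\tau$.} Let $t=\theta_1>\tau$. Append to $G_\theta\cdot(\dot g\circ L_t)$ a cut-off at a point with first coordinate $\tau$, and divide by the positive constant $G_\theta(\bw_y)$. Lemma \ref{lem:cut}(1) and the observation in step (1) give \eqref{key}.
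\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $C$ be a factor copula of Type I or II, and let $(\psi_k)$ be nondegenerate. Then \eqref{TF} is a copula in every dimension if and only if $\phi^{[-1]}$ is a pgf and (CM) holds on $(0,1]$. In that case it has the representation \eqref{rep}.
\end{thm}
\begin{proof}
Sufficiency and the representation are Proposition \ref{prop:suff}. Suppose that $(\psi_k)$ is admissible. By Lemmas \ref{lem:df} and \ref{lem:prod}, it is enough to prove that $h$ is a pgf and that $G_\theta\in\cP$ for every $\theta$.

\medskip
\noindent\emph{Type II.} Let $g\in\cH$. In \eqref{key} take $\theta=(\tau,z)$ and let $z\downarrow0$. Then $G_\theta\to1$ on every word, so $\dot g\in\cH$. In particular $\dot g$ is continuous, by Lemma \ref{lem:der}. By induction, $h$ is infinitely differentiable and all its derivatives belong to $\cH$. They are nonnegative, so $h(s)=\sum p_ns^n$ is a pgf. Choose $n$ with $p_n>0$, apply \eqref{key} to $g=h^{(n-1)}$, and let $\tau\downarrow0$. This gives $n!\,p_nG_\theta\in\cP$.

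\medskip
\noindent\emph{Type I.} We first establish (CM) near $1$, then identify $h$, and finally obtain (CM) everywhere.

(1). Let $v=\bar\psi(1/2)\in(0,1)$. Suppose that $0<a<1$ and $\psi_k(a)>v$ for all $k\le d$. Put $f(t)=G_t(a^{[d]})$ and $T(\epsilon)=\int_0^\epsilon f(t)\,dt\le\epsilon$. We claim that
\begin{equation}\label{slow}
\limsup_{\epsilon\downarrow0}\ h(T(\epsilon))/h(\epsilon)=1 .
\end{equation}
If not, there is $\beta<1$ with $h(T(\epsilon))\le\beta h(\epsilon)$ for all small $\epsilon$. Choose an integer $r$ with $\beta^r<1/2$. By the definition of Type I, $H_t(v)\le f(t)^r$ for all small $t$.

For measurable $0\le e\le1$ and nonincreasing $\chi\ge0$, we have the rearrangement inequality $\int_0^1e\chi\le\int_0^{\int e}\chi$. Both $f(t)$ and $H_t(v)$ are nonincreasing in $t$. Put $\ell_n=\int_0^1H_t(v)^ndt$, which tends to zero. For large $n$, repeated use of the inequality gives
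$$\ell_{n+1}\le\int_0^{\ell_n}H_t(v)\,dt\le\int_0^{\ell_n}f(t)^rdt\le T^{\circ r}(\ell_n),$$
where $T^{\circ r}$ is the $r$-fold iterate. Hence $h(\ell_{n+1})\le\beta^rh(\ell_n)$ for large $n$. But Lemma \ref{lem:df} gives $h(\ell_n)\ge h(L((1/2)^{[n]}))\ge2^{-n}$. This contradiction proves \eqref{slow}.

(2). Keep $a$ and $d$ as in step (1). For $\epsilon<t$, integrating \eqref{key} shows that $G_tI_\epsilon\in\cP$, where $I_\epsilon=\int_0^\epsilon\dot h(L_\tau)\,d\tau$. We have $\int_0^\epsilon\dot h(L_\tau)G_\tau\,d\tau=h(L_\epsilon)$, and $G_\epsilon\le G_\tau\le1$ for $\tau\le\epsilon$. So for $\bu\in[a,1]^d$,
$$h(T(\epsilon))\le I_\epsilon(\bu)\le h(\epsilon)/G_\epsilon(\bu).$$
Since $G_\epsilon(\bu)\to1$, \eqref{slow} provides a sequence $\epsilon\downarrow0$ along which $I_\epsilon/h(\epsilon)\to1$ on $[a,1]^d$. Thus all mixed differences of $G_t$ on $[a,1]^d$ are nonnegative, and Lemma \ref{lem:prod} applies.

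(3). Now let $a<1$ satisfy only $\phi(a)>v$. Suppose that $\min_{k\le d}\psi_k(a)\le v$ for some $d$. Let $a'\in[a,1)$ be the largest point at which this minimum equals $v$. By step (2) and Lemma \ref{lem:prod}, the minimum equals $\phi$ on $(a',1]$. Continuity gives $\phi(a')=v$, which is impossible. So step (2) applies for every $d$, and (CM) holds on $[a,1]$.

By Lemmas \ref{lem:interp} and \ref{lem:am}, $h$ is absolutely monotone on $(0,\int\omega)$. Since $m^t_{a,1}\{0\}\le\Lambda_t(\phi(a))$, we have $\int\omega\ge\phi(a)$. Letting $a\uparrow1$ shows that $h$ is a pgf.

(4). For every word, $L_\tau(\bu)/\tau\to1$ as $\tau\downarrow0$. As $h'$ is a nonzero power series, $h'(L_\tau(\bu))/h'(\tau)\to1$. Take $g=h$ in \eqref{key}, divide by $h'(\tau)$, and let $\tau\downarrow0$. This gives $G_t\in\cP$ for every $t$.
\end{proof}

\begin{rem}
Nondegeneracy cannot simply be omitted. If $\psi_k\equiv1$ for $k\ge2$, then \eqref{TF} equals $\min_iu_i$ whatever $\phi$ is. In the representation \eqref{rep}, nondegeneracy keeps the continuous factor $H_\theta\circ\bar\psi$ below one on $[0,1)$. That factor accounts for the names that default alone.
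\end{rem}

\section{Singular components of TF-Gaussian and TF-Student copulas}

By Proposition \ref{prop:suff} and Theorem \ref{thm:main}, an admissible nondegenerate sequence produces ties above the smallest coordinate exactly when $\psi_2\ne\psi_3$. We now decide when this is possible for the bases of Example \ref{ex:ell}. Both directions depend on the behaviour of $\Phi$ in the complex plane.

\begin{lem}\label{lem:strip}
The function $M=\Phi/\Phi'$ has no zeros in the strip $|\Im w|\le\pi/2$. The branch of $\log M$ that is real on $\R$ has nonnegative imaginary part for $0\le\Im w\le\pi/2$.
\end{lem}
\begin{proof}
Let $w=x+iy$ with $0<y\le\pi/2$. We have $M(w)=\int_0^\infty e^{ws-s^2/2}ds$. If $x\le0$, then
$$\Im M(w)=\int_0^\infty e^{xs-s^2/2}\sin(ys)\,ds>0,$$
because the weight is strictly decreasing. So the argument of $M(w)$ lies in $(0,\pi)$.

If $x>0$, integration along a vertical segment gives
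$$\Phi(w)=\Phi(x)+\Phi'(x)\int_0^ye^{s^2/2}\big(\sin(xs)+i\cos(xs)\big)\,ds .$$
The real part is positive. For $x\le2$ this holds because $\sin(xs)\ge0$. For $x>2$ it holds because $\Phi'(2)\,(\pi/2)\,e^{\pi^2/8}<0.3<\Phi(x)$. Hence $\Im\log M(w)=xy+\operatorname{Arg}\Phi(w)$ with $|\operatorname{Arg}\Phi(w)|<\pi/2$. This is positive if $xy\ge\pi/2$. If $xy<\pi/2$, then $\Im\Phi(w)>0$ and it is again positive. The lower half of the strip follows by conjugation.
\end{proof}

The entire function $\Phi$ has finite order and is not the exponential of a polynomial. By Hadamard's theorem it has zeros, and they come in nonreal conjugate pairs. Let $y_0>0$ be the imaginary part of one of them. One may take $y_0\approx2.816$ \citep[Section 7.13]{NIST}; no proof depends on this value.

\begin{lem}\label{lem:gap}
Let $(c_k)_{k\ge1}$ be a bounded real sequence such that $(-\log\Phi(z+c_k))_{k\ge1}$ is completely monotone for every $z\in\R$. Then
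$$0\le c_k-c_j\le\frac{2y_0}{\pi}\log\frac{k-1}{j-1},\qquad2\le j\le k .$$
\end{lem}
\begin{proof}
The sequence $(c_k)$ is nondecreasing, with a finite limit $c_\infty$. Let $m_z$ be the measure representing $(-\log\Phi(z+c_k))$. It is weakly continuous in $z$. For $\Re\kappa>1$ put
$$E_z(\kappa)=\exp\Big(-\int_{(0,1]}w^{\kappa-1}m_z(dw)\Big).$$
This function is continuous in $z$ and holomorphic in $\kappa$. It has no zeros, and it is bounded in $\kappa$ locally uniformly in $z$. Also $E_z(k)=\Phi(z+c_k)$ for $k\ge2$.

As $\Re\kappa\to\infty$, $E_0(\kappa)$ tends uniformly to $\Phi(c_\infty)$. Using a local inverse of $\Phi$, define the bounded holomorphic function $c(\kappa)=\Phi^{-1}(E_0(\kappa))$ on a half-plane far to the right. It equals $c_k$ at all large integers $k$. By (U),
\begin{equation}\label{Ez}
\Phi(z+c(\kappa))=E_z(\kappa)
\end{equation}
on that half-plane, for every real $z$.

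Take a nonzero smooth function $\chi\ge0$ with compact support. Since $\Phi''(w)=-w\Phi'(w)$, integration by parts in \eqref{Ez} gives
$$c(\kappa)\int\chi'(z)E_z(\kappa)\,dz=\int\big(\chi''(z)-(z\chi(z))'\big)E_z(\kappa)\,dz .$$
Both integrals are holomorphic on $\Re\kappa>1$, and the first is negative for large real $\kappa$. So $c$ extends meromorphically to $\Re\kappa>1$, and \eqref{Ez} persists away from the poles. A pole of $c$ would be an essential singularity of $\Phi\circ c=E_0$, so there are none. The extension is real on the real axis, and $c(k)=c_k$ for all $k\ge2$.

By \eqref{Ez}, $z+c(\kappa)$ is never a zero of $\Phi$, whatever the real number $z$. Hence $\Im c\ne\pm y_0$, and by connectedness $|\Im c|<y_0$. Thus $\exp(\pi c/(2y_0))$ maps $\{\Re\kappa>1\}$ into the right half-plane. The hyperbolic distance there between positive numbers $s<s'$ is $\log(s'/s)$. The Schwarz--Pick lemma now gives the inequality.
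\end{proof}

A \emph{complete Bernstein function} is a function $f$ that is holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and has $\Im f\ge0$ in the upper half-plane \citep{SSV}. If nonconstant, it is strictly increasing on $(0,\infty)$. Examples are $\kappa$ and $\kappa/(\kappa+\gamma)$ with $\gamma>0$.

\begin{thm}\label{thm:ell}
Let $C$ be a base copula from Example \ref{ex:ell}. Put $\sigma=\sqrt{1-\rho}\,\inf_tQ(t)$, so that $\sigma=\sqrt{1-\rho}$ for the Gaussian copula and $\sigma=0$ for the Student $t$ copula. Write $a_k=F_X^{-1}\circ\psi_k$ on $(0,1)$.

\noindent(1). Let $\phi^{[-1]}$ be a pgf and $f$ a nonconstant complete Bernstein function. Then
$$a_k=a_1+\frac\sigma2\log\frac{f(k)}{f(1)}$$
defines an admissible sequence, which is nondegenerate if $f$ is bounded on $(0,\infty)$. If $\sigma>0$, every pattern of ties has positive probability.

\noindent(2). Every admissible nondegenerate sequence satisfies
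$$0\le a_k-a_j\le\frac{2y_0}{\pi}\,\sigma\log\frac{k-1}{j-1},\qquad2\le j\le k .$$

\noindent(3). If $\sigma=0$, a nondegenerate sequence is admissible if and only if $\phi^{[-1]}$ is a pgf, $\psi_2=\psi_3=\cdots$, and $a_2-a_1$ is nonnegative and nonincreasing. In that case $\mathbb P(U_1=U_2>U_3)=0$.
\end{thm}
\begin{proof}
By \eqref{Hell}, $H_\theta(\psi_k(u))=\Phi(\zeta+sa_k(u))$, where $s=1/(Q(t)\sqrt{1-\rho})$. For each value of $s$, the shift $\zeta$ ranges over all of $\R$, since $\rho>0$. The infimum of $1/s$ is $\sigma$. With $M$ as in Lemma \ref{lem:strip},
\begin{equation}\label{dint}
\delta_k^\theta(u,u')=\int_{sa_k(u)}^{sa_k(u')}\frac{dx}{M(\zeta+x)},\qquad0<u<u'<1 .
\end{equation}
In checking (CM), the case $u'=1$ follows by continuity.

(1). For real $x$, put
$$b(\kappa)=\log M\Big(x+\frac{s\sigma}{2}\log\frac{f(\kappa)}{f(1)}\Big).$$
In the upper half-plane $0<\arg f<\pi$, and $s\sigma\le1$. By Lemma \ref{lem:strip}, $b$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and has $\Im b\ge0$ in the upper half-plane. Its Nevanlinna representation gives
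$$b'(\kappa)=\beta+\int_{[0,\infty)}(\kappa+r)^{-2}\,\nu(dr)$$
with $\beta\ge0$ and $\nu$ a positive measure. So $b'$, and therefore $e^{-b}$, is a completely monotone function on $(0,\infty)$. By \eqref{dint}, $(\delta_k^\theta(u,u'))$ is an integral over $x$ of the completely monotone sequences $(e^{-b(k)})$. Thus (CM) holds, and Proposition \ref{prop:suff} gives admissibility. Bounded shifts give $\bar\psi<1$ on $[0,1)$. If $\sigma>0$, then $\psi_2\ne\psi_3$ and Proposition \ref{prop:suff}(2) applies.

(2). By Theorem \ref{thm:main}, (CM) holds. Taking $u'=1$ shows that the bounded sequence $c_k=sa_k(u)$ satisfies the hypothesis of Lemma \ref{lem:gap}. Divide its conclusion by $s$ and take the infimum over $t$.

(3). By Theorem \ref{thm:main} and part (2), admissibility requires that $h$ be a pgf and that $\psi_2=\psi_3=\cdots$. Given this, (CM) says that $\delta_1^\theta(u,u')\ge\delta_2^\theta(u,u')$ for all $\theta$ and $u<u'$. Taking $u'=1$ gives $a_2\ge a_1$. Next divide \eqref{dint} by $|\zeta|$ and let $\zeta\to-\infty$. Since $|\zeta|M(\zeta+x)\to1$ locally uniformly in $x$, we obtain
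$$a_1(u')-a_1(u)\ge a_2(u')-a_2(u).$$
Conversely, under these two inequalities the interval in \eqref{dint} for $k=2$ starts no earlier, and is no longer, than the interval for $k=1$. As $1/M$ is positive and decreasing on $\R$, we get $\delta_1^\theta\ge\delta_2^\theta$. The last assertion is Proposition \ref{prop:suff}(1).
\end{proof}

\begin{example}(TF-Gaussian copula)
Take the Gaussian base, $\phi(u)=u$ and $f(\kappa)=\kappa/(\kappa+\gamma)$. With $x_i=\Phi^{-1}(u_i)$, Theorem \ref{thm:ell}(1) gives the family \eqref{gaussex}. It tends to the Gaussian copula as $\gamma\downarrow0$. As $\gamma\to\infty$, its shifts tend to $\frac12\sqrt{1-\rho}\,\log k$. The logarithmic order in Theorem \ref{thm:ell}(2) is therefore sharp.
\end{example}

\begin{example}(TF-Student copula)
Let $T_{\rho,d}$ be an equicorrelated Student $t$ distribution function with $0<\rho<1$, and let $(c_k)$ be bounded with $c_1=0$. By Theorem \ref{thm:ell}(3),
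$$T_{\rho,d}(x_{(1)}+c_1,\dots,x_{(d)}+c_d)$$
is a distribution function for every $d$ if and only if $c_2=c_3=\cdots\ge0$. This holds for every finite number of degrees of freedom, although \eqref{gaussex} shows that it fails in the Gaussian limit.
\end{example}

\section{Conclusions}

For factor bases of Types I and II, we have found all nondegenerate sequences of generators that give a TF copula in every dimension. Each such copula describes the maximum of a random number of independent vectors, every one of which is a Poisson shock model given its factor. Among the elliptical bases of Example \ref{ex:ell}, such sequences can produce ties above the smallest coordinate exactly when the random scale is bounded away from zero. This is true of the Gaussian copula and false for every Student copula. Our necessity results do not cover degenerate sequences, zero correlation, or a single fixed dimension.

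\appendix
\section{Proof of completeness in Examples \ref{ex:add}--\ref{ex:surv}}

In each case we transport the signed measure from $\Theta$ to $\R$ by the continuous, strictly monotone quantile function of the factor.

\emph{Example \ref{ex:add}.} Let $\Lambda=-\log F_\varepsilon$, and suppose that $\Lambda*\mu=0$ for a nonzero compactly supported signed measure $\mu$. The function $\Lambda$ is a tempered distribution, and $\hat\mu$ is entire and not identically zero. So $\hat\Lambda$ is supported on the discrete set of real zeros of $\hat\mu$. Let $\chi$ be a Schwartz function whose Fourier transform has compact support. Then $\Lambda*\chi$ is a finite sum $\sum_jP_j(x)e^{i\xi_jx}$, with polynomials $P_j$ and real $\xi_j$. By dominated convergence it tends to zero as $x\to+\infty$, so it vanishes identically. As $\chi$ is arbitrary, $\hat\Lambda=0$. This contradicts $\Lambda>0$.

\emph{The Gaussian copula in Example \ref{ex:ell}.} This is a case of Example \ref{ex:add} in which $\Lambda*\mu$ is real analytic. If it vanishes on a half-line, it vanishes everywhere, and so $\mu=0$.

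\emph{Example \ref{ex:surv}.} Let $\mu$ have compact support in $(0,\infty)$, and put $g(x)=\int e^{-xr}\mu(dr)$. Expanding the logarithm, the hypothesis says that $\sum_{n\ge1}g(nx)/n=0$ for all large $x$. Since $g$ decays exponentially, M\"obius inversion converges absolutely and gives $g(x)=0$ for all large $x$. Uniqueness of Laplace transforms gives $\mu=0$.

\end{document}
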